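# Limits of Branching in the Integral Simplex Using Decomposition for the Set Partitioning Problem

Claude

*Autonomous unpublished manuscript*

The integral simplex using decomposition (ISUD) proves that a set partition is optimal by branching in a linear program called the complementary problem. We bound the size of such proofs for every branching rule that loses no integer direction and closes nodes by their linear programming value. Let $m$ be the number of rows and $s$ a fixed bound on the number of nonzeros per column.

If branching only deletes columns, as in ISUD, the worst-case number of leaves is $\Theta(2^{m/2})$ for $s=2$. For each $s\ge3$ and infinitely many $m$, it is $m^{(1-1/s)m}$ up to a factor $2^{O(m)}$. Every other integer solution then needs its own leaf, on instances for which ordinary branch and bound proves optimality with three nodes.

A second family with three-node proofs withstands arbitrary branching constraints and cuts having at most $t$ nonzeros in the variables of the complementary problem. For fixed $t$ and $s\ge 3$, it needs $m^{\theta m}2^{-O(m)}$ leaves, where $\theta=(s-2)^2/(s(s-1))$. This exponent is best possible for the family when $t\ge2$. For $s=3$, the bound survives the addition of all primal clique and odd-cycle cuts. In contrast, dense constraints reproduce any ordinary branch-and-bound proof with at most $m$ times as many leaves.

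*Subject classifications:* integral simplex; set partitioning problem; branching; lower bounds.

## 1. Introduction

We study the set partitioning problem

$$(\mathbb P)\qquad \min\{cx : Ax=e,\ x\in\{0,1\}^n\},$$

in which $e$ is the all-ones vector and $A$ is a binary matrix with $m$ rows and no zero or repeated column. Its linear relaxation is denoted $\mathbb P'$. We identify a column $A_j$ with the set of rows it covers, and call the number of these rows its *size*.

Balas and Padberg (1972, 1975) showed that an optimum of $\mathbb P$ can be reached through adjacent integer vertices of $\mathbb P'$. The ISUD algorithm of Zaghrouti et al. (2014) looks for such moves with a linear program, the complementary problem (*CP*). When the solution of *CP* contains overlapping columns, ISUD branches by deleting columns. The published experiments follow a single branch, and the authors expect better branching and cutting methods to turn their implementation into an exact solver. This article measures how far such methods can go. We examine the last call to *CP*, in which the current solution is optimal and the algorithm has to prove it.

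Later work strengthened ISUD with other normalizations (Rosat et al. 2017a), primal clique and odd-cycle cuts (Rosat et al. 2017b), and integer programs solved around a fractional direction (Zaghrouti et al. 2020). We know of no earlier lower bound on the branching tree of *CP*.

Exponential lower bounds for ordinary branch and bound are well known (Jeroslow 1974, Chvátal 1980, Dey et al. 2023). The closest to ours is that of Basu et al. (2022). On Jeroslow's instance, split disjunctions with at most $t\le n/2$ nonzeros need $\Omega(2^{n/(2t)})$ nodes, whereas one dense disjunction suffices. All these instances are hard for branching on variables. Ours are settled by branching on one variable of $\mathbb P$, so their difficulty is created by the decomposition.

Section 2 recalls *CP* and defines the proofs that we count.

Section 3 treats column deletion. For columns of size at most $s$, with $s\ge3$, no deletion rule improves on complete enumeration in the worst case. This holds even if no column has more than two incompatibilities. For $s=2$, we find the worst case within a constant factor.

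Section 4 allows any number of branching constraints and cuts, of any origin, provided that each involves at most $t$ variables of *CP*. In our instances every row is covered by the same number $D$ of columns of *CP*. For fixed $s\ge 3$ and $\varepsilon>0$, they need $m^{\Omega(m)}$ leaves when $t\le D^{1-\varepsilon}$, and one leaf when $t=D$.

Section 5 shows how to avoid this loss relative to ordinary branch and bound, by branching on the variables that leave the solution.

## 2. Preliminaries

### 2.1. Results from Zaghrouti, Soumis, and El Hallaoui

Fix an integer solution $x^0$. Its $p\le m$ columns partition the rows and are called *clusters*. A column *splits* a cluster if it meets the cluster without containing it. A column that splits exactly $q$ clusters is *$q$-incompatible*, and it is *compatible* if $q=0$. The reduced problem of ISUD handles the compatible columns.

Let $I$ index the incompatible columns. The complementary problem, which comes from the improved primal simplex (Elhallaoui et al. 2011), can be written as

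$$
(CP)\qquad
\begin{aligned}
\min\ \ &\bar c(v)=\sum_{j\in I}c_jv_j-\sum_W c_W\lambda_W\\
\text{s.t.}\ \ &\sum_{j\in I:\ i\in A_j}v_j=\lambda_W\quad\text{for every cluster }W\text{ and every }i\in W,\\
&e\cdot v=1,\quad v\ge0 .
\end{aligned}
$$

The quantities $\lambda_W=\lambda_W(v)$ are abbreviations. ISUD eliminates them using one row of each cluster, so the variables of *CP* are the $v_j$ alone.

Let $d(v)\in\mathbb R^n$ equal $v$ on $I$, $-\lambda_W$ on each cluster $W$, and zero elsewhere. Then $Ad(v)=0$ and $c\,d(v)=\bar c(v)$.

**Definition 1.** An *exchange* is an inclusion-minimal nonempty set $S\subseteq I$ of pairwise disjoint columns whose union is a union of clusters. We identify it with the feasible point $v^S=\mathbf 1_S/|S|$ of *CP*.

Exchanges are the minimal column-disjoint sets that ISUD seeks. Replacing the covered clusters by $S$ gives an integer solution $x^S$, and $cx^S-cx^0=|S|\,\bar c(v^S)$.

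Suppose that the support of a feasible $v$ is column disjoint. The columns on which $v$ takes a given positive value then cover a union of clusters, so they can be partitioned into exchanges. Thus $v$ is a convex combination of exchanges contained in its support.

### 2.2. Branching Certificates

A branching step is *exact* if every exchange feasible at a node remains feasible in at least one child. A valid cut is an exact step with one child.

Suppose that $x^0$ is optimal. A node of negative value cannot have a column-disjoint optimal solution, so an exact search continues until no leaf has negative value. We keep only the following features of the final tree.

**Definition 2.** A *leaf* is *CP* together with finitely many additional linear inequalities. It is *closed* if $\bar c(v)\ge0$ at all of its feasible points. A *certificate* is a family of closed leaves such that every exchange is feasible in at least one of them.

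- In a *deletion certificate*, every additional inequality has the form $v_j\le0$.
- In a *$t$-sparse certificate*, every additional inequality has at most $t$ nonzero coefficients in $v$. Its coefficients and right-hand side are otherwise arbitrary.

The leaves may overlap, need not come from a tree, and may be chosen with unlimited computation. A lower bound on certificates therefore holds for every choice of branches and every search order. The definition does not cover discarding exchanges by other arguments, such as dominance or a call to a separate integer programming solver.

**Remark 1.** Let $V$ be the set of columns in the current solution of *CP* that overlap another column of that solution. For each $j\in V$, ISUD creates a branch that deletes the other columns meeting $A_j$. It also creates a zero branch. The rule is exact if the zero branch deletes $V$, and we read it in this way (see Remark 3). It then produces deletion certificates. So does the rule of Ryan and Foster (1981), applied to the columns of *CP*.

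## 3. Branching by Column Deletion

This section determines the worst-case size of a smallest deletion certificate. The lower bounds follow the familiar fooling-set pattern: we exhibit many exchanges, few of which can share a closed leaf.

### 3.1. Closed Leaves and Complete Enumeration

For $\pi\in\mathbb R^m$ and a set $X$ of rows, write $\pi(X)=\sum_{i\in X}\pi_i$.

**Lemma 1.** *The deletion leaf that keeps the columns $J\subseteq I$ is closed if and only if some $\pi\in\mathbb R^m$ satisfies*

$$\pi(W)=c_W\ \text{ for every cluster }W,\qquad \pi(A_j)\le c_j\ \text{ for every } j\in J. \tag{1}$$

*If (1) holds and $S\subseteq J$ is an exchange with $cx^S=cx^0$, then $\pi(A_j)=c_j$ for all $j\in S$.*

*Proof.* The leaf is closed exactly when the objective of *CP* is nonnegative on the cone

$$\Big\{(v,\lambda): A_Jv=\sum_W\lambda_W\mathbf 1_W,\ v\ge0\Big\}.$$

Indeed, $v=0$ forces $\lambda=0$, and every other point can be normalized. Farkas' lemma gives (1). For the last claim, the nonnegative numbers $c_j-\pi(A_j)$, $j\in S$, sum to $cx^S-cx^0=0$. □

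Condition (1) does not involve the normalization. The results of this section therefore hold for any positive normalization weights.

**Proposition 1.** *If all columns have size at most $s$ and $x^0$ is optimal, there is a deletion certificate with one leaf per exchange. It has at most $2^m m^{(1-1/s)m}$ leaves.*

*Proof.* For each exchange $S$, keep only the columns of $S$. By §2.1 and the minimality of $S$, the only feasible point is $v^S$, so the leaf is closed.

Different exchanges give different partitions of the rows into sets of size at most $s$. To describe such a partition, choose the set of first rows of its parts, which has at least $m/s$ elements. Then assign each remaining row to one of them. There are at most $2^m m^{m-m/s}$ descriptions. □

### 3.2. Instances That Force Complete Enumeration

Fix $s\ge3$ and $h\ge1$. The rows are arranged in levels $1,\dots,h$.

- Level $i<h$ has $2^i$ *slots*, $2^i$ *entries*, and $(s-2)2^i$ *tasks*.
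- Level $h$ has $2^h$ slots and $(s-1)2^h$ tasks.

Thus $m=s(2^{h+1}-2)$. The solution $x^0$ has three kinds of clusters.

- The *root* $R$ consists of the two slots of level 1.
- For $i<h$, there are $2^i$ disjoint *junctions* of level $i$. Each consists of one entry of level $i$ and two slots of level $i+1$.
- Each task is a cluster by itself.

The other columns are called *new*. For $i<h$, the new columns of level $i$ are all sets made of one slot, one entry, and $s-2$ tasks of that level. Those of level $h$ are all sets made of one slot and $s-1$ tasks of level $h$.

New columns cost zero. The clusters other than $R$ have distinct powers of two, $1,2,4,\dots$, as their costs. The cost of $R$ is the negative of their sum, so $cx^0=0$.

**Lemma 2.** *Let $x$ be feasible for $\mathbb P'$. If $x_R=1$, then $x=x^0$. If $x_R=0$, then $x$ uses only new columns, and $cx=0$.*

*Proof.* Put $\ell_W=1-x_W\in[0,1]$ for each cluster $W$. Let $2^i\mu_i$ be the sum of the new variables of level $i$.

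Summing the slot equations of level 1 gives $\mu_1=\ell_R$. For $i<h$, summing the entry equations of level $i$ shows that the mean of $\ell_W$ over the junctions of level $i$ is $\mu_i$. Summing the slot equations of level $i+1$ shows that the same mean is $\mu_{i+1}$. Hence every $\mu_i$ equals $\ell_R$. By the task equations, the mean of $\ell_W$ over the tasks of each level is also $\ell_R$.

If $\ell_R$ is 0 or 1, every $\ell_W$ must therefore equal $\ell_R$. Both claims follow. □

**Proposition 2.** *For $s\ge3$ and $m=s(2^{h+1}-2)$, the instance above has the following properties:*

1. *Every column has size at most $s$ and splits at most two clusters.*
2. *Branching on $x_R$ in $\mathbb P'$ proves the optimality of $x^0$ with three nodes.*
3. *Every deletion certificate has a separate leaf for each integer solution other than $x^0$. The number of leaves is therefore at least*
$$\left(\frac{m}{12s}\right)^{(1-1/s)m}.$$

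*Proof.* Item 1 holds by construction, and item 2 follows from Lemma 2.

By the same lemma, every integer solution other than $x^0$ consists of new columns only. It is a single exchange, because a smaller exchange inside it would yield a solution mixing clusters and new columns.

Consider a closed deletion leaf, a vector $\pi$ satisfying (1), and an exchange $S$ in the leaf. Lemma 1 gives $\pi(A_j)=0$ for $j\in S$. We show that $\pi$ determines $S$.

For each slot $\rho$, define a set $\mathcal D(\rho)$ of clusters, working from level $h$ to level 1. Take the column of $S$ that covers $\rho$, and put its tasks in $\mathcal D(\rho)$. If this column covers the entry of a junction $W$ with slots $\rho'$ and $\rho''$, also include $W$, $\mathcal D(\rho')$, and $\mathcal D(\rho'')$. These parts are disjoint because $S$ covers each row once. We claim that

$$\pi_\rho=-\sum_{W\in\mathcal D(\rho)}c_W. \tag{2}$$

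At level $h$, this is the equation $\pi(A_j)=0$. At any other level, (1) shows that the entry of $W$ has dual value $c_W-\pi_{\rho'}-\pi_{\rho''}$. Substituting this into $\pi(A_j)=0$ proves (2) by induction.

The costs in (2) are distinct powers of two, so $\pi_\rho$ determines $\mathcal D(\rho)$. The members of $\mathcal D(\rho)$ at the level of $\rho$ determine the column covering $\rho$. Every new column contains a slot, so the leaf contains at most one exchange.

It remains to count the solutions. The levels are partitioned independently, and level $i$ can be partitioned in at least $((2^i)!)^{s-1}$ ways. Put $k=m/s=2^{h+1}-2$. We have $q!\ge(q/3)^q$ for all $q$, together with $\sum_{i=1}^h i2^i\ge(h-1)k$ and $2^{h-1}\ge k/4$. Therefore

$$\prod_{i=1}^h((2^i)!)^{s-1}\ \ge\ \left(\frac{2^{h-1}}3\right)^{(s-1)k}\ \ge\ \left(\frac{k}{12}\right)^{(s-1)k}.\qquad\square$$

For fixed $s$, Propositions 1 and 2 agree up to a factor $2^{O(m)}$.

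**Remark 2.** Phase 2 of the multi-phase strategy of ISUD already prices all columns of this instance. The number two cannot be lowered. Suppose that all columns have size at most $s$ and split at most one cluster. Let a column of an exchange $S$ split $W$. The columns of $S$ meeting $W$ all split $W$ and no other cluster, so they cover a union of clusters. By minimality they form all of $S$. Hence $|S|\le s$, and Proposition 1 gives a certificate with at most $n^s$ leaves.

### 3.3. Columns of Size at Most Two

For $s=2$, the bound of Proposition 1 is about $m^{m/2}$. Deletion can do much better in this case.

**Proposition 3.** *If all columns have size at most two, every optimal $x^0$ has a deletion certificate with at most $\frac32\,2^{m/2}$ leaves. For every even $m\ge4$, some such instance and optimal solution need at least $\frac14\,2^{m/2}$ leaves.*

*Proof.* Let $p_1$ and $p_2$ count the clusters of sizes one and two. Color the rows black and white so that each cluster of size two has both colors and at most one cluster of size one is black. The number of colorings is

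$$(p_1+1)2^{p_2}=(p_1+1)2^{-p_1/2}\,2^{m/2}\le\tfrac32\,2^{m/2}.$$

For each coloring, delete the columns of $I$ having two rows of the same color. The clusters and the remaining columns of $I$ form a bipartite incidence matrix with some unit columns appended. This matrix is totally unimodular, so $x^0$ is optimal for the linear program on these columns. For any $v$ in the leaf, $x^0+\varepsilon d(v)$ is feasible for that program when $\varepsilon>0$ is small. The leaf is therefore closed.

Now take an exchange together with the clusters it replaces. By minimality, their members of size two form one alternating path or one even cycle. Clusters of size one can occur only at the two ends of a path. Color the path or cycle properly, and swap the colors if two such clusters are black. This extends to one of our colorings, whose leaf contains the exchange.

For the lower bound, write $m=2q+2$. Place one row at position $0$, two rows at each position $1,\dots,q$, and one row at position $q+1$. The clusters are the $q$ pairs sharing a position and the pair of end rows. The other columns are all pairs of rows at consecutive positions. Each column costs the distance between its rows.

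Each of the $q+1$ unit intervals has an odd number of rows on its left, so every integer solution crosses it. Thus $x^0$, of cost $q+1$, is optimal. At each position $1,\dots,q$, choose one row to be matched to the left and match the other to the right. This gives $2^q$ exchanges, all of cost $q+1$.

Suppose that a closed leaf contains one of them, and let $\alpha$ be the value of $\pi$ at position 0. By Lemma 1 and induction on $i$, the row at position $i$ matched to the left has value $i-\alpha$, and the other row has value $\alpha-i$. Hence $\pi$ determines the choice at every position $i\ne\alpha$. The leaf contains at most two of the $2^q$ exchanges. □

Adding an isolated row extends the order of growth to odd $m$.

## 4. Branching and Cutting with Sparse Constraints

Zaghrouti et al. (2014, §3.3) point out that they cannot force a column into the solution of *CP*, because its value $1/|S|$ is unknown. One might suspect that this causes the behavior in §3. In the instances of this section all exchanges have the same size $k$, so the disjunction "$v_j=0$ or $v_j=1/k$" is exact. We show that neither it nor any other sufficiently sparse constraint avoids a superexponential tree.

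### 4.1. Instances

Fix $r\ge1$ and $k\ge2$, and put $s=r+2$. There are $k$ *crews* and a set $U$ of $rk$ task rows. There are also $k-1$ disjoint pairs of rows $L_w=\{b_w,a_{w+1}\}$, $1\le w<k$, called *links*. Thus $m=sk-2$. The clusters are the links and the single tasks.

For each crew $w$ and each $r$-subset $T$ of $U$, the column $(w,T)$ covers $T\cup\{a_w,b_w\}$, with the nonexistent rows $a_1$ and $b_k$ omitted. It has size at most $s$ and splits one or two clusters. Every row is covered by exactly

$$D=\binom{rk}{r}$$

of these columns, and $k^r\le D\le(3k)^r$.

Choose positive integers $z_u$, $u\in U$, such that distinct subsets of $U$ of equal size at most $r^2$ have distinct sums. For $r=1$, take $1,\dots,k$. In general, choose each $z_u$ in turn to avoid all differences of two sums of at most $r^2$ earlier values. For fixed $r$, this gives values polynomial in $k$.

The cluster $\{u\}$ costs $z_u$, the link $L_1$ costs $-z(U)$, and all other columns cost zero. Thus $cx^0=0$.

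In $\mathbb P'$, the link rows give every crew the total weight $1-x_{L_1}$. If $x_{L_1}=1$, then $x=x^0$. If $x_{L_1}=0$, the crews supply all $rk$ units of task coverage, so no cluster is used and $cx=0$. Ordinary branch and bound again proves that $x^0$ is optimal with three nodes.

In *CP*, every crew has total weight $1/k$. After the scaling $\xi=kv$, the problem becomes

$$\min\ f(\xi)=z(U)-\sum_{w,T}z(T)\,\xi_{wT}\qquad\text{s.t.}\quad\sum_T\xi_{wT}=1\ \text{ for all }w,\quad \xi\ge0. \tag{3}$$

An exchange gives one column to each crew, and the task sets of these columns partition $U$. It corresponds to the point $\xi=\mathbf 1_S$, at which $f=0$. The number $N=(rk)!/(r!)^k$ of exchanges satisfies

$$(k/3)^{rk}\le(k!)^r\le N\le k^{rk}. \tag{4}$$

**Remark 3.** As printed, the zero branch of ISUD deletes the whole support of the current solution, and this can lose an exchange. Take $r=1$ and $k=4$. The columns $(1,u_1),(2,u_1),(3,u_2),(4,u_3)$ support a vertex of (3), which is optimal for suitable costs. The set $V$ consists of the first two. The exchange $\{(1,u_3),(2,u_4),(3,u_2),(4,u_1)\}$ survives in none of the three branches. Deleting only $V$ in the zero branch corrects this.

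### 4.2. The Lower Bound

**Proposition 4.** *Let $1\le t\le k^r$. Every $t$-sparse certificate for the instance of §4.1 has at least*

$$(2\cdot9^r)^{-k}\left(\frac{k^r}{t}\right)^{rk/(r+1)}$$

*leaves.*

We give a short description of each exchange in a closed leaf. The tight constraints cut the exchange into blocks. In a long block, most columns are forced up to $t$ choices. In a short block, duality determines the tasks from the crews. Saving information on forced steps is in the spirit of the coding lemma of Paturi et al. (1999).

*Proof.* Fix a closed $t$-sparse leaf containing a nonempty set $F$ of exchanges. Put $K=(kt)^{r/(r+1)}$. The assumption $t\le k^r$ gives $t\le K$. We prove that

$$|F|\le(2\cdot3^rK)^k. \tag{5}$$

*Step 1: The tight constraints.* Write the added inequalities and the constraints $\xi\ge0$ as $\alpha_i\xi\ge\beta_i$. Each has at most $t$ nonzero coefficients.

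Let $\bar\xi$ be the average of the points $\mathbf 1_S$, $S\in F$, and let $E$ index the inequalities tight at $\bar\xi$. They are tight at every $\mathbf 1_S$, $S\in F$. Since $f(\bar\xi)=0$ and the leaf is closed, $\bar\xi$ is optimal in the leaf. By complementary slackness, there are real numbers $\eta_w$ and $\mu_i$ such that

$$z(T)=\eta_w+\sum_{i\in E}\mu_i\,\alpha_{i,(w,T)}\qquad\text{for every column }(w,T). \tag{6}$$

Call a set $Y$ of columns *balanced* if $\alpha_i\mathbf 1_Y=\beta_i$ for all $i\in E$. Every $S\in F$ is balanced.

Let $Y\subseteq Y'\subseteq S$, with $Y$ and $Y'$ balanced, and put $B=Y'\setminus Y$. Then $\alpha_i\mathbf 1_B=0$ for $i\in E$. Summing (6) over $B$ gives

$$z(\text{tasks of }B)=\sum_{w\text{ a crew of }B}\eta_w. \tag{7}$$

If $|B|\le r$, then $B$ has $r|B|\le r^2$ tasks. By (7) and the choice of $z$, the set of its crews then determines the set of its tasks.

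*Step 2: Cutting an exchange into blocks.* Fix an order on $E$ and an order on the columns. For $S\in F$, we *complete* a subset $Y\subseteq S$ as follows. While $Y$ is not balanced, take the first $i\in E$ with $\alpha_i\mathbf 1_Y\ne\beta_i$. Because $S$ is balanced, the support of $\alpha_i$ contains a column of $S\setminus Y$. Add the first such column to $Y$.

The index $i$ depends on $Y$ and not on $S$. Given $Y$, there are therefore at most $t$ possibilities for the added column.

Start by completing the empty set, and call the result $B_0$. It may be empty. As long as the current set differs from $S$, add the column of $S$ belonging to the first crew not yet served, and complete again. This first column is the *seed*. The seed and the columns added during its completion form the next *block*.

We obtain an ordered partition $B_0,B_1,\dots$ of $S$. Every block other than $B_0$ is the difference of two nested balanced sets, so it satisfies (7).

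*Step 3: Counting.* There are $2^k$ possible sequences of block sizes. Fix one. There are at most $t^{|B_0|}\le K^{|B_0|}$ possibilities for $B_0$.

Consider a later block, of size $b$, with all earlier blocks given. The crew of its seed is known.

If $b\ge r+1$, choose the seed and then the $b-1$ added columns. The number of possibilities is at most

$$D\,t^{b-1}\le3^r(kt)^r\,t^{b-1-r}\le3^rK^{r+1}K^{b-1-r}\le(3^rK)^b.$$

If $b\le r$, first choose the other crews of the block, in at most $k^{b-1}$ ways. By Step 1, its $rb$ tasks are now known. This leaves at most $\binom{rb}{r}\le(3b)^r\le3^{rb}$ possibilities for the seed, and then at most $t^{b-1}$ for the added columns. Since $b-1\le rb/(r+1)$, the total is at most

$$3^{rb}(kt)^{b-1}\le(3^rK)^b.$$

Multiplying over the blocks and summing over the size sequences proves (5).

A certificate covers all $N$ exchanges. By (4) and (5), it has at least $\big(k^r/(2\cdot9^rK)\big)^k$ leaves. Finally, $k^r/K=(k^r/t)^{r/(r+1)}$. □

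For fixed $s$ and $t$, the bound is $m^{\theta m}2^{-O(m)}$, where

$$\theta=\frac{r^2}{(r+1)(r+2)}=\frac{(s-2)^2}{s(s-1)}>1-\frac3s .$$

For long columns, this is close to the exponent $1-1/s$ of complete enumeration. The bound remains $m^{\Omega(m)}$ when $t\le D^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

**Remark 4.** Propositions 2 and 4 do not depend on having many optimal solutions. Lower $c_R$, or $c_{L_1}$, by a small $\delta>0$. Then $x^0$ is the unique optimum, and the three-node proof remains valid.

For each set $F$ of exchanges there is a smallest leaf of the given type containing $F$. In the sparse case, it requires every projection on $t$ coordinates to lie in the convex hull of the projection of $F$, as in the sparse closure of Dey et al. (2015). If $F$ exceeds our bound for one leaf, this leaf has negative value at $\delta=0$. There are finitely many sets $F$, so all these values stay negative for small $\delta$.

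The costs can also be made positive. Adding a common multiple of $|A_j|$ to each $c_j$ leaves $\bar c$ unchanged.

### 4.3. Tightness of the Bound

**Proposition 5.** *The instance of §4.1 has:*

1. *a $D$-sparse certificate with one leaf;*
2. *a 2-sparse certificate with at most $1+3^k(rk\ln k)\,k^{r^2k/(r+1)}$ leaves, provided that $r+1$ divides $k$.*

*Proof of 1.* Let $\ell_u(\xi)=\sum_w\sum_{T\ni u}\xi_{wT}$ be the *load* of task $u$. The inequalities $\ell_u(\xi)\le1$ have $D$ nonzeros each and hold for every exchange. They close the leaf because $f(\xi)=\sum_u z_u(1-\ell_u(\xi))$.

*Proof of 2.* Identify $U$ with $\{1,\dots,r\}\times\{1,\dots,k\}$. For distinct crews $w_0,\dots,w_r$, let $[w_0,\dots,w_r]$ be the column of crew $w_0$ with tasks $(1,w_1),\dots,(r,w_r)$. Delete all other columns and impose

$$\xi_{[w_0,w_1,\dots,w_r]}=\xi_{[w_1,\dots,w_r,w_0]}.$$

This leaf is 2-sparse. The load of task $(i,w)$ is the sum of $\xi$ over the sequences with $w_i=w$. By rotation, it equals the sum over the sequences with $w_0=w$, which is 1. Hence $f=0$ throughout the leaf, and the leaf is closed.

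Partition the crews into cyclically ordered groups of size $r+1$. The rotations of these groups form an exchange in the leaf. With $q=k/(r+1)$, the leaf thus contains at least

$$M=\frac{k!}{(r+1)^q\,q!}\ge3^{-k}k^{rk/(r+1)}$$

exchanges.

Now choose the identification of $U$ uniformly at random. Permutations of $U$ act transitively on the exchanges, so each exchange lies in the leaf with probability at least $M/N$. After $\lfloor(N/M)\ln N\rfloor+1$ independent choices, the expected number of uncovered exchanges is less than one. Some outcome is therefore a certificate, and (4) gives the stated size. □

For fixed $t\ge2$, the exponent $\theta$ thus cannot be raised for this family.

### 4.4. Primal Clique and Odd-Cycle Cuts

A clique inequality is $\sum_{j\in Q}x_j\le1$, where the columns of $Q$ intersect pairwise. An odd-cycle inequality is $\sum_{j\in Q}x_j\le g$, where $Q$ is a cyclic sequence of $2g+1$ columns, each meeting the next. Such an inequality is *primal* if it is tight at $x^0$. It then gives the constraint

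$$\sum_{j\in Q\cap I}v_j\le\sum_{\text{clusters }W\in Q}\lambda_W(v) \tag{8}$$

in *CP*. These are the two families used by Rosat et al. (2017b). Written in $v$, they can be dense.

**Proposition 6.** *For $r=1$ and $2\le t\le k$, the bound of Proposition 4 holds even if every leaf also contains all primal clique and odd-cycle cuts.*

*Proof.* The *pair inequalities* $v_i+v_j\le1/k$, for distinct intersecting columns $i,j\in I$, are 2-sparse and hold for all exchanges. We show that, together with *CP*, they imply (8). Replacing the cuts by the pair inequalities then gives a $t$-sparse certificate of the same size.

We use two facts. Every link has $\lambda_W=1/k$, and $v_j\le\lambda_W$ whenever $A_j$ meets $W$.

A primal clique contains exactly one cluster $W$. If its other columns share a row of $W$, then (8) follows from *CP*. Otherwise $W$ is a link $L_w$, and the clique contains columns of both crews $w$ and $w+1$. Columns of different crews can meet only in their task. All these columns therefore have the same task, so there are exactly two of them, and (8) is a pair inequality.

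A primal odd cycle contains $g$ clusters, no two of them consecutive. It has the form $j_0,W_1,j_1,\dots,W_g,j_g$, where $j_g$ meets $j_0$.

- If some $W_i$ is a single task, then $v_{j_{i-1}}+v_{j_i}\le\lambda_{W_i}$. Bound each earlier variable by the $\lambda$ of the cluster after it, and each later variable by that of the cluster before it. Summing gives (8).
- If all $W_i$ are links, the right side of (8) is $g/k$. Add the pair inequality for $j_0,j_g$ to the bounds $v_{j_i}\le1/k$ for $0<i<g$. □

## 5. An Implementation Tip: Branching on the Leaving Variables

Both hard families exploit the same omission. An exchange removes all the clusters it touches at the same rate, whereas *CP* lets these rates differ. It is enough to branch once on which cluster leaves fastest. Ordinary branch and bound can then be carried out inside *CP*.

The technique is not new. It is the homogenization used in disjunctive programming (Balas 1998), and Letchford and Lodi (2003) already combine branching with a primal method. We record it because it shows that the sparsity assumption in §4 is essential.

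**Proposition 7.** *Let $Q_\ell=\{x\ge0: Ax=e,\ G_\ell x\ge h_\ell\}$, $1\le\ell\le L$, together contain all integer solutions, and suppose that $cx\ge cx^0$ on each of them. Then $x^0$ has a certificate with $pL\le mL$ leaves.*

*Proof.* For each cluster $W$ and each $\ell$, add to *CP* the linear constraints

$$\lambda_{W'}(v)\le\lambda_W(v)\ \text{ for all clusters }W',\qquad G_\ell\big(\lambda_W(v)\,x^0+d(v)\big)\ge\lambda_W(v)\,h_\ell .$$

Let $v$ be feasible in this leaf. Since $v\ne0$ and $\lambda_W(v)$ is the largest rate, $\lambda_W(v)>0$. The point $x^0+d(v)/\lambda_W(v)$ is nonnegative and belongs to $Q_\ell$. Hence $\bar c(v)\ge0$, and the leaf is closed.

Given an exchange $S$, choose a cluster $W$ that it replaces and an index $\ell$ with $x^S\in Q_\ell$. Then $\lambda_W(v^S)=1/|S|$ is a largest rate, and $x^0+d(v^S)/\lambda_W(v^S)=x^S$. So $v^S$ lies in the leaf $(W,\ell)$. □

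Once $W$ has been chosen, the usual decisions $x_j=0$ and $x_j=1$, for $j\in I$, become $v_j=0$ and $v_j=\lambda_W$. No knowledge of $|S|$ is needed. If the $\lambda$'s are kept as explicit variables, every constraint needed to imitate variable branching has at most two nonzeros. These constraints become dense only when the $\lambda$'s are eliminated.

## 6. Conclusion

For columns of size three or more, branching in the complementary problem by column deletion can require complete enumeration. This happens on instances that one ordinary branching decision settles. On a second such family, sparse branching constraints and sparse cuts still leave a superexponential tree. For columns of size three, adding all primal clique and odd-cycle cuts does not change this. Branching on the leaving variables brings the number of leaves within a factor $m$ of ordinary branch and bound.

These are worst-case bounds on proofs of optimality. They do not conflict with the reported speed of ISUD in finding good solutions, where the exchanges are much smaller than ours. It remains open whether some other family needs $m^{(1-1/s-o(1))m}$ leaves for fixed $s\ge3$ when 2-sparse constraints are allowed.
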